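\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{thmtools, thm-restate}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\cs}{\mathcal{C}}
\newcommand{\HQC}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\theoremstyle{plain}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Proposition]{proposition}
\theoremstyle{definition}
\declaretheorem[name=Remark]{remark}
\declaretheorem[name=Example]{example}

\title{Recognizing convex geometries whose quasi-closed hypergraphs have disjoint edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

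\begin{document}
\maketitle

\begin{abstract}
Meunier, Nourine and Vilmin showed that an implicational base of a convex geometry can be optimized in polynomial time if each of its quasi-closed hypergraphs has disjoint edges.
Affine convex geometries have this property in every dimension.
They asked whether the property can be recognized in polynomial time.
We prove that recognition is $\coNP$-complete, even for convex geometries obtained from an affine one in $\R^4$ by contracting three points.
We then classify the problem for every fixed dimension $d$ and every fixed bound $t$ on the number of contracted points.
If $\min(d-1,t) \leq 1$, the property always holds.
If $\min(d-1,t) = 2$, it may fail but can be tested in polynomial time from the coordinates.
Otherwise, testing it is $\coNP$-complete.
Finally, we show that optimization stays polynomial when each vertex of each quasi-closed hypergraph lies in at most two edges, and becomes $\NP$-hard with three, already for $d=4$ and $t=3$.
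\end{abstract}

\section{Introduction} \label{sec:introduction}

A finite closure system can be described by implications, which appear as functional dependencies in databases and as Horn clauses in logic.
Many implicational bases describe the same closure system, and the \emph{optimization} problem asks for one whose premises and conclusions have the least total size.
Maier~\cite{Mai80} proved that this problem is $\NP$-hard.
For the related problem of minimizing the number of Horn clauses on $n$ variables, Boros and Gruber~\cite{BG14} proved that approximation within $2^{\log^{1-o(1)} n}$ is $\NP$-hard, and Boros, \v{C}epek and Makino~\cite{BCM26} recently achieved the ratio $(1/4+\delta)n$ for every $\delta>0$.

Convex geometries~\cite{EJ85} provide several tractable cases.
Hammer and Kogan~\cite{HK95} handled the acyclic ones.
Kashiwabara and Nakamura~\cite{KN13} handled the affine ones, which come from finite sets of points in $\R^d$.
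Adaricheva~\cite{Ada17} extended both results and added double-shelling convex geometries.
On the other hand, Bichoupan~\cite{Bic22} proved that optimization is $\NP$-hard for general convex geometries.

Meunier, Nourine and Vilmin~\cite{MNV26} found a common reason for these positive results.
They attach a \emph{quasi-closed hypergraph} $\HQC(C)$ to each essential set $C$, and show that the conclusions of optimum bases are the minimum hitting sets of these hypergraphs (see Section~\ref{sec:preliminaries}).
Let us say that a convex geometry \emph{has disjoint edges} if the edges of each $\HQC(C)$ are pairwise disjoint.
They prove that this property makes optimization polynomial and that it holds in all the tractable classes above.
They ask whether it can be recognized in polynomial time from an implicational base of a convex geometry.

We answer this question, and we measure how far the property extends beyond affine convex geometries.
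Let $X$ and $K$ be finite subsets of $\R^d$ with $X \cap \conv(K) = \varnothing$.
The operator
\[ \phi(A) = X \cap \conv(A \cup K) \]
defines a convex geometry on $X$, called a generalized convex shelling.
It is the affine convex geometry of $X \cup K$ with the \emph{kernel} $K$ contracted.
We call it a \emph{$(d,t)$-shelling} if $|K| \leq t$.
The case $t=0$ is the affine one, and Kashiwabara, Nakamura and Okamoto~\cite{KNO05} proved that every convex geometry is a $(d,t)$-shelling for some $d$ and $t$.
Our first result is that recognition is hard for small values of both parameters.

\begin{restatable}{theorem}{THMrecognition} \label{thm:recognition}
Given an implicational base of a convex geometry, it is $\coNP$-complete to decide whether the convex geometry has disjoint edges.
This holds even for $(4,3)$-shellings, given both by rational coordinates and by a base with premises of size at most $3$, in which at most one quasi-closed hypergraph has more than one edge.
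\end{restatable}

The hard instances can also be obtained by adding a single implication to an affine convex geometry in $\R^4$.
Our second result covers all values of $d$ and $t$.
It shows that, when coordinates are given, neither $4$ nor $3$ can be lowered in ``$(4,3)$-shelling'' unless $\mathsf{P}=\NP$.

\begin{restatable}{theorem}{THMtrichotomy} \label{thm:trichotomy}
Fix $d \geq 1$ and $t \geq 0$, and let $r = \min(d-1,t)$.
\begin{enumerate}[label=(\arabic*)]
\item If $r \leq 1$, every $(d,t)$-shelling has disjoint edges.
\item If $r = 2$, some $(d,t)$-shellings do not have disjoint edges, and the property can be decided in polynomial time from rational coordinates.
\item If $r \geq 3$, deciding the property from rational coordinates is $\coNP$-complete.
\end{enumerate}
\end{restatable}

Our last result determines how many edges may share a vertex before optimization becomes hard.
Say that a convex geometry has \emph{degree at most $\Delta$} if each vertex of each $\HQC(C)$ lies in at most $\Delta$ edges of $\HQC(C)$.
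Having disjoint edges is the case $\Delta=1$.

\begin{restatable}{theorem}{THMdegree} \label{thm:degree}
An implicational base of a convex geometry of degree at most $2$ can be optimized in polynomial time.
For degree at most $3$, optimization is $\NP$-hard, even for $(4,3)$-shellings given both by rational coordinates and by a base with premises of size at most $3$.
\end{restatable}

Thus optimization of affine convex geometries stays tractable in every dimension after contracting one point, and becomes hard in $\R^4$ after contracting three.
We do not settle the complexity of optimization for $r=2$.

The closest earlier work is that of Bichoupan~\cite{Bic22}, from whom we take the idea of using extreme points to switch implications on and off.
His construction uses one extreme point per implication, so it does not fit in any fixed dimension (see Lemma~\ref{lem:model}).
He also proves that recognizing convex geometries is $\coNP$-complete.
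This does not imply Theorem~\ref{thm:recognition}, where the input is known to be a convex geometry.
Our main tool is a $(4,3)$-shelling with two extreme points whose quasi-closed sets encode orthogonal convexity in the plane.

\paragraph{Paper Organization.}
Section~\ref{sec:preliminaries} contains definitions and basic facts.
Section~\ref{sec:grid} gives the main construction.
We use it in Section~\ref{sec:hardness} to prove Theorems~\ref{thm:recognition} and~\ref{thm:degree}.
Theorem~\ref{thm:trichotomy} is proved in Section~\ref{sec:small}, and Section~\ref{sec:discussion} discusses what remains open.

\section{Preliminaries} \label{sec:preliminaries}

Ground sets are finite.
We often omit the braces and commas of small sets.
A \emph{hitting set} of a hypergraph is a set of vertices meeting all edges.

\paragraph{Convex geometries, implicational bases.}
A \emph{closure system} $(X,\cs)$ is a family $\cs$ of subsets of $X$, called \emph{closed}, that contains $X$ and is stable under intersection.
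We write $\phi(A)$ for the least closed superset of $A$, and say that $A$ \emph{spans} $\phi(A)$.
The system is a \emph{convex geometry} if $\varnothing$ is closed and each closed set other than $X$ can be extended by one element to a closed set.
The \emph{extreme points} of a closed set $C$ are the elements $w \in C$ such that $C \setminus w$ is closed.
They form the set $\ex(C)$.
In a convex geometry, a subset of $C$ spans $C$ exactly when it includes $\ex(C)$, and the maximal closed proper subsets of $C$ are the sets $C \setminus w$ with $w \in \ex(C)$~\cite{EJ85}.

A set \emph{satisfies} the implication $A \to B$ if it includes the \emph{conclusion} $B$ whenever it includes the \emph{premise} $A$.
A collection $\Sigma$ of implications is an \emph{implicational base} of $(X,\cs)$ if the sets satisfying $\Sigma$ are exactly the closed sets.
It is \emph{optimum} if it minimizes $\sum (|A|+|B|)$ among all bases, and \emph{left-optimum} if it minimizes $\sum |A|$.

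\paragraph{Quasi-closed hypergraphs.}
A non-closed set $Q$ is \emph{quasi-closed} if $\phi(A) \subseteq Q$ for every $A \subseteq Q$ with $\phi(A) \neq \phi(Q)$.
A closed set $C$ spanned by a quasi-closed set is \emph{essential}.
The hypergraph $\HQC(C)$ has vertex set $C$.
Its edges are the sets $C \setminus Q$, where $Q$ is maximal among the quasi-closed sets spanning $C$.

\begin{theorem}[{\cite[Theorem 1]{MNV26}}] \label{thm:MNV}
The left-optimum bases of a convex geometry are exactly the collections made of one implication $\ex(C) \to T_C$ for each essential set $C$, with $T_C$ a hitting set of $\HQC(C)$.
The optimum bases are those in which every $T_C$ has minimum size.
\end{theorem}

Let $C$ be a closed set of a convex geometry.
We call $Q$ \emph{saturated in $C$} if $\ex(C) \subseteq Q \subseteq C$ and $Q \setminus w$ is closed for every $w \in \ex(C)$.

\begin{lemma} \label{lem:saturated}
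The quasi-closed sets spanning $C$ are the sets saturated in $C$ other than $C$.
\end{lemma}

\begin{proof}
The non-closed sets spanning $C$ are the sets $Q$ with $\ex(C) \subseteq Q \subsetneq C$.
A subset of such a $Q$ fails to span $C$ exactly when it misses some $w \in \ex(C)$.
So $Q$ is quasi-closed if and only if $\phi(Q \setminus w) \subseteq Q$ for all $w \in \ex(C)$.
As $\phi(Q \setminus w) \subseteq C \setminus w$, this says that each $Q \setminus w$ is closed.
\end{proof}

The least saturated superset of $T \subseteq C$ is found by starting from $Q = T \cup \ex(C)$ and adding the sets $\phi(Q \setminus w)$, $w \in \ex(C)$, until nothing changes.
It equals $C$ if and only if $T$ is a hitting set of $\HQC(C)$.
Otherwise it can be extended greedily to a maximal quasi-closed set, which gives an edge disjoint from $T$.
Hence, if $\phi$ is computable in polynomial time, we can do the following in polynomial time: test whether $C$ is essential, test whether a set is an edge of $\HQC(C)$, and either confirm that $T$ is a hitting set or find an edge that it misses.
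This applies when we are given a base, by forward chaining, or the coordinates of a shelling, by linear programming.

\paragraph{Homogeneous coordinates.}
We replace each point $p \in \R^d$ of a shelling by the vector $(p,1) \in \R^{d+1}$.
Then $\phi(A) = X \cap \cone(A \cup K)$, where $\cone$ denotes the set of nonnegative combinations.
This formula is unchanged by positive rescaling of the vectors and by linear changes of coordinates.
Conversely, pairwise non-proportional vectors of $\R^{d+1}$ on which some linear form is positive can be rescaled to distinct points of an affine hyperplane.
They define a shelling in $\R^d$ provided that $X \cap \cone(K) = \varnothing$.

\section{Quasi-closed hypergraphs from orthogonal convexity} \label{sec:grid}

In this section we encode any closure system with nonempty premises of size at most two in one quasi-closed hypergraph of a $(4,3)$-shelling.
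We first pass from planar point sets to shellings, and then from closure systems to planar point sets.

Let $V \subseteq \mathbb{Z}^2$ be finite and nonempty.
Its \emph{rows} and \emph{columns} are its intersections with horizontal and vertical lines.
A set $Z \subseteq V$ is \emph{orthoconvex} if it contains each point of $V$ that lies between two points of $Z$ in a row or in a column.
Let $X = V \cup \{x,y\}$, where $x,y$ are new elements, and let $\Sigma_V$ consist of the implications
\[
\begin{array}{ll}
xab \to c & \text{for $c$ strictly between $a$ and $b$ in a row,} \\
yab \to c & \text{for $c$ strictly between $a$ and $b$ in a column,} \\
xy \to V. &
\end{array}
\]

\begin{proposition} \label{prop:grid}
The collection $\Sigma_V$ is a base of a $(4,3)$-shelling whose coordinates are rational and computable in polynomial time.
The edges of $\HQC(X)$ are the sets $V \setminus Z$, where $Z$ is a maximal orthoconvex proper subset of $V$.
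Every other quasi-closed hypergraph has a unique edge.
\end{proposition}

\begin{proof}
After a translation, assume that $V \subseteq [1,L]^2$ for an integer $L$, and let $H = 5L^2$.
We represent $(p,q) \in V$ by the vector $(1,\,p,\,q,\,H-p^2,\,H-q^2)$, and we put
\begin{gather*}
x = (0,0,0,1,0), \qquad y = (0,0,0,0,1), \\
K = \{(1,0,0,0,0),\ (1,2L,0,0,0),\ (1,0,2L,0,0)\}.
\end{gather*}
The sum of the first, fourth and fifth coordinates is positive on all these vectors.
No two of them are proportional, and no element of $X$ lies in $\cone(K)$.
They therefore define a $(4,3)$-shelling.

We check that its closed sets satisfy $\Sigma_V$.
The triangle with vertices $(0,0)$, $(2L,0)$, $(0,2L)$ includes $V$, and $H-p^2$, $H-q^2$ are positive on $V$.
Thus $\phi(xy) = X$.
Let $c$ lie strictly between $a$ and $b$ in a row.
Some convex combination of $a$ and $b$ agrees with $c$ in all coordinates but the fourth, where it is smaller by concavity of $H-p^2$.
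Thus $c \in \cone(x,a,b)$.
Columns are symmetric.

Conversely, let $A$ satisfy $\Sigma_V$.
If $x,y \in A$, then $A = X$ is closed.
Otherwise assume by symmetry that $y \notin A$, and suppose that some $c \in X \setminus A$ is a nonnegative combination of $A \cup K$.
The first coordinate shows that $c$ is neither $x$ nor $y$, so $c=(p_0,q_0) \in V$.
Consider the linear form
\[ g(\tau,p,q,h_1,h_2) = (H+q_0^2)\,\tau - 2q_0\,q - h_2 . \]
It equals $(q-q_0)^2$ on the point $(p,q)$ of $V$, it vanishes on $x$, and it is at least $H-4L^2>0$ on $K$.
Since $g(c)=0$, the combination uses only $x$ and points in the row of $c$.
By the first two coordinates, it uses points on both sides of $c$.
By the fourth coordinate and strict concavity, it uses $x$.
So $A$ violates an implication $xab \to c$, a contradiction.
Hence $\Sigma_V$ is a base of the shelling.

We have $\ex(X) = xy$.
For $Z \subseteq V$, the sets $Z \cup x$ and $Z \cup y$ are both closed if and only if $Z$ is orthoconvex.
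Lemma~\ref{lem:saturated} then gives the edges of $\HQC(X)$.

Finally, a closed set $C \neq X$ misses $x$ or $y$.
The implications $xab \to c$ and $yab \to c$ were verified without using $K$, so the closed subsets of $C$ form an affine convex geometry.
If $C$ is essential, $\HQC(C)$ therefore has a unique edge by~\cite{MNV26}, or by Lemma~\ref{lem:model} below with an empty kernel.
\end{proof}

The last paragraph also shows that the shelling is obtained from the affine convex geometry of $X$ by adding the single implication $xy \to V$.

We turn to the second step.
Let $U = \{1,\dots,n\}$ with $n \geq 1$.
Let $\Theta$ be a list of $m$ implications $ab \to c$ over $U$, with $a \leq b$ and $c \notin \{a,b\}$.
We allow $a=b$.
Let $\HH(\Theta)$ be the hypergraph whose edges are the complements of the maximal $\Theta$-closed proper subsets of $U$.
Its hitting sets are the sets spanning $U$.

We draw a rectangle for each element and a row for each implication.
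With $N = m+2n$, the set $V_\Theta$ consists of the following points.
\begin{itemize}
\item For each $u \in U$, four \emph{corners} $(u,-u)$, $(u,m+u)$, $(n+u,m+u)$, $(n+u,-u)$.
\item For each $u \in U$, four \emph{anchors} $(u,N+u)$, $(N+u,m+u)$, $(n+u,-N-u)$, $(-u,-u)$.
They extend the left side of the rectangle upwards, the top side rightwards, the right side downwards and the bottom side leftwards.
\item For the $i$th implication $ab \to c$, three \emph{ports}: the points $(a,i)$ and $(n+b,i)$, together with $(c,i)$ if $a<c$ and $(n+c,i)$ otherwise.
\end{itemize}
The third port lies strictly between the first two, since $a<c<n+b$ in the first case and $a<n+c<n+b$ in the second.
Let $R_u$ be the set of corners and ports in columns $u$ and $n+u$.
The sets $R_u$ partition the points that are not anchors.

\begin{lemma} \label{lem:simulation}
In the shelling defined by $V_\Theta$, the edges of $\HQC(X)$ are the $4n$ singletons formed by the anchors, and the sets $\bigcup_{u \in E} R_u$ for $E$ an edge of $\HH(\Theta)$.
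\end{lemma}

\begin{proof}
An anchor is the last point on one of its two lines and the only point on the other.
Deleting it from $V_\Theta$ thus leaves an orthoconvex set.
This gives the singleton edges, and every other maximal orthoconvex proper subset contains all anchors.
By Proposition~\ref{prop:grid}, it remains to prove that a set $Z$ containing all anchors is orthoconvex if and only if its other points form $\bigcup_{u \in F} R_u$ for a $\Theta$-closed set $F$.

We start with the only if part.
Suppose that $Z$ contains a point of $R_u$.
With the anchor of its side, this point forces into $Z$ all the points that follow it clockwise on that side, including the next corner.
Going around the rectangle gives $R_u \subseteq Z$.
Let $F = \{u : R_u \subseteq Z\}$.
If the $i$th implication is $ab \to c$ and $a,b \in F$, then $Z$ contains the two outer ports of row $i$.
It therefore contains the middle one, and $c \in F$.

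For the if part, we inspect the lines.
Each of the rows $1,\dots,m$ consists of the three ports of an implication, which $F$ satisfies.
Any other nonempty row or column consists of one anchor and a possibly empty subset of a single $R_u$.
So $Z$ contains either all of it or only its anchor.
\end{proof}

\begin{example}
For $n=1$ and $m=0$, the corners are $(1,-1)$, $(1,1)$, $(2,1)$, $(2,-1)$ and the anchors are $(1,3)$, $(3,1)$, $(2,-3)$, $(-1,-1)$.
Once the anchors are present, each corner forces the next.
The hypergraph $\HQC(X)$ has five edges: one for each anchor, and the set of all corners.
\end{example}

Lemma~\ref{lem:simulation} has two consequences that we use below.
First, $\HQC(X)$ and $\HH(\Theta)$ have the same maximum degree.
Second, the minimal hitting sets of $\HQC(X)$ are obtained by taking all anchors and one point of $R_u$ for each $u$ in a minimal hitting set of $\HH(\Theta)$.

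\section{Complexity of recognition and optimization} \label{sec:hardness}

\subsection{Recognizing disjoint edges}

We build a hypergraph with a known list of disjoint edges, such that a further edge exists exactly when a formula is satisfiable.
This pattern is familiar from the generation of maximal models~\cite{KSS00}.
Our use of complementary literals and falsified clauses is close to Babin's reduction for meet-irreducible closed sets~\cite{Bab26}.

\THMrecognition*

\begin{proof}
A negative instance is certified by an essential set $C$ and two distinct intersecting edges of $\HQC(C)$.
This can be checked in polynomial time by Section~\ref{sec:preliminaries}, so the problem is in $\coNP$.

For hardness, take a $3$-CNF formula with variables $v_1,\dots,v_\nu$ and at least one clause, each clause involving three distinct variables.
Let $U$ consist of the $2\nu$ literals, an element $\gamma_j$ for each clause, and an element $\bot$.
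If the $j$th clause is $\ell_1 \lor \ell_2 \lor \ell_3$, we put in $\Theta$ the implications
\[ \bar\ell_1 \bar\ell_2 \to \gamma_j, \qquad \gamma_j \bar\ell_3 \to \bot, \qquad \bot \to \gamma_j . \]
We also add $\bot\,\ell \to \bar\ell$ for every literal $\ell$.
We identify an assignment with its set of true literals.

Let $E_i = \{v_i,\bar v_i\}$.
The set $U \setminus E_i$ is closed, and adding either element of $E_i$ forces the other.
So each $E_i$ is an edge of $\HH(\Theta)$.
Moreover, a closed set that contains $\bot$ and meets every $E_i$ is equal to $U$.
In particular, an assignment that falsifies a clause spans $U$.

Suppose that the formula is unsatisfiable.
A closed set meeting every $E_i$ includes an assignment, so it equals $U$.
Each closed proper subset thus lies in some $U \setminus E_i$.
The edges of $\HH(\Theta)$ are then exactly the $E_i$, which are disjoint.

Suppose now that $\alpha$ is a satisfying assignment.
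Its closure consists of $\alpha$ and the elements $\gamma_j$ of the clauses whose first two literals are false, because the third literal of such a clause is true.
So $\alpha$ is not a hitting set of $\HH(\Theta)$, while $\alpha \cup \bot$ is one.
Removing a literal from $\alpha \cup \bot$ leaves some $E_i$ unhit.
Hence $\alpha \cup \bot$ is a minimal hitting set of size $\nu+1$.
An assignment falsifying the first clause is a hitting set of size $\nu$.
All minimal hitting sets of a hypergraph with disjoint edges have the same size, so the edges of $\HH(\Theta)$ are not disjoint.

By Proposition~\ref{prop:grid} and Lemma~\ref{lem:simulation}, the shelling defined by $V_\Theta$ has disjoint edges if and only if the formula is unsatisfiable.
It is computed in polynomial time and obeys the stated restrictions.
\end{proof}

\begin{remark} \label{rem:gap}
In the satisfiable case, $\HQC(X)$ has a minimal hitting set that is not minimum.
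By Theorem~\ref{thm:MNV}, some left-optimum base is then not optimum although none of its conclusions can be shortened.
It is thus $\coNP$-hard even to distinguish convex geometries with disjoint edges from those on which the minimization and reduction procedure used in~\cite{MNV26} can fail to reach an optimum base.
\end{remark}

\subsection{Quasi-closed hypergraphs of bounded degree}

The algorithm below follows the implicit hitting set scheme~\cite{CKMV11}.
The reduction starts from vertex cover, as does that of Lucchesi and Osborn~\cite{LO78} for minimum keys.

\THMdegree*

\begin{proof}
We begin with degree at most $2$.
A quasi-closed set $Q$ violates some implication $A \to B$ of the given base, and then $\phi(A)=\phi(Q)$.
So we can list the essential sets by examining the closures of the premises.
By Theorem~\ref{thm:MNV}, it suffices to find a minimum hitting set of each $\HQC(C)$.

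We maintain a list of edges of $\HQC(C)$, initially empty, and compute a minimum hitting set $T$ of the list.
As each vertex lies in at most two edges, this is a minimum edge cover problem in a multigraph with loops, which is solved by maximum matching.
If $T$ hits all of $\HQC(C)$, it is a minimum hitting set of $\HQC(C)$.
Otherwise we find an edge missed by $T$, add it to the list and repeat.
There are at most $2|C|$ edges, so this takes polynomial time.

For hardness, let $G$ be a graph of maximum degree at most $3$ with at least one edge.
Minimum vertex cover is $\NP$-hard on such graphs~\cite{GJS76}.
Let $U$ be the family of nonempty sets of edges of $G$ that have a common endpoint.
It has at most $7$ members per vertex of $G$.
Let $\Theta$ contain the implication $\{A,B\} \to D$ for all $A,B,D \in U$ with $D \subseteq A \cup B$ and $D \notin \{A,B\}$.

A closed family contains all singletons included in its members.
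It also contains each member of $U$ whose singletons it contains, as we see by adding them one at a time.
So the closed families are exactly the families $\{A \in U : A \subseteq F\}$ with $F \subseteq E(G)$.
The edges of $\HH(\Theta)$ are therefore the families $\{A \in U : e \in A\}$ with $e \in E(G)$.
Each $A$ lies in $|A| \leq 3$ of them.
A hitting set is a cover of $E(G)$ by stars, so its minimum size is the vertex cover number $\mathrm{vc}(G)$.

By Proposition~\ref{prop:grid} and Lemma~\ref{lem:simulation}, the shelling defined by $V_\Theta$ has degree at most $3$.
By Theorem~\ref{thm:MNV}, each of its optimum bases has exactly one implication with premise $xy$, and its conclusion has size $4|U| + \mathrm{vc}(G)$.
\end{proof}

\section{Shellings of small dimension or with a small kernel} \label{sec:small}

In this section we prove Theorem~\ref{thm:trichotomy}.

\THMtrichotomy*

Item (3) follows from Theorem~\ref{thm:recognition} and its certificate for membership in $\coNP$, since a $(4,3)$-shelling is a $(d,t)$-shelling whenever $d \geq 4$ and $t \geq 3$.
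Subsection~\ref{subsec:heights} describes the quasi-closed sets of an arbitrary shelling.
Items (1) and (2) are derived from this description in Subsections~\ref{subsec:one} and~\ref{subsec:two}.

\subsection{Height models} \label{subsec:heights}

Let $C$ be a nonempty closed set of a $(d,t)$-shelling.
Write $\ex(C) = \{w_1,\dots,w_k\}$ and $V = C \setminus \ex(C)$.
Since $\ex(C)$ spans $C$, each $c \in V$ can be written as
\begin{equation} \label{eq:decomposition}
c = o + \sum_{j=1}^k \beta_j w_j \qquad \text{with } o \in \cone(K) \text{ and all } \beta_j \geq 0 .
\end{equation}
A \emph{height model} of $C$ is a choice of linear coordinates and of positive rescalings in which each $v \in V \cup K$ has the form
\[ v = (1, z_v, h_1(v), \dots, h_k(v)) \qquad \text{with } z_v \in \R^{d-k}, \]
and $w_1,\dots,w_k$ are the last $k$ unit vectors.
We call $z_v$ the \emph{position} of $v$ and $h_j(v)$ its $j$th \emph{height}.
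A set $Z \subseteq V$ \emph{covers} $c \in V$ if some convex combination of $Z \cup K$ has position $z_c$ and, for at least one $j$, has $j$th height at least $h_j(c)$.

\begin{lemma} \label{lem:cover}
In a height model, the positions of $V$ lie in the convex hull of the positions of $K$.
Moreover, for $Z \subseteq V$, the set $Z \cup \ex(C)$ is saturated in $C$ if and only if $Z$ covers no element of $V \setminus Z$.
\end{lemma}

\begin{proof}
Let $c \in V$.
By the first coordinate, the vector $o$ in~\eqref{eq:decomposition} is a convex combination of $K$.
It has position $z_c$, which proves the first claim, and $h_j(o) \leq h_j(c)$ for all $j$.

Let $Q = Z \cup \ex(C)$.
Since $\phi(Q \setminus w_j) \subseteq C \setminus w_j$, it is enough to show that $Z$ covers $c$ if and only if $c \in \phi(Q \setminus w_j)$ for some $j$.
If $c \in \phi(Q \setminus w_j)$, then $c$ is the sum of a vector $u \in \cone(Z \cup K)$ and a combination of the $w_i$ with $i \neq j$.
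So $u$ is a convex combination with position $z_c$ and $h_j(u)=h_j(c)$, and $Z$ covers $c$.

Conversely, let $u$ witness that $Z$ covers $c$.
The continuous function $\max_j (h_j(\cdot)-h_j(c))$ is nonpositive at $o$ and nonnegative at $u$.
It therefore vanishes at a point $u'$ of the segment joining them.
Then $c-u'$ is a nonnegative combination of $w_1,\dots,w_k$ in which some $w_j$ has coefficient zero, and $c \in \phi(Q \setminus w_j)$.
\end{proof}

\begin{lemma} \label{lem:model}
Let $C$ be essential and let $W$ be the linear span of $\ex(C)$.
Then $\ex(C)$ is linearly independent.
If $V \cap W \neq \varnothing$, this set is the unique edge of $\HQC(C)$.
Otherwise $C$ has a height model, which can be computed in polynomial time from rational coordinates.
\end{lemma}

\begin{proof}
Take $c \in C$ outside some quasi-closed set spanning $C$.
By Lemma~\ref{lem:saturated}, $c$ lies in none of the sets $\phi(\ex(C) \setminus w_j)$.
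By Carath\'eodory's theorem, $c$ is a nonnegative combination of a linearly independent subset of $\ex(C) \cup K$.
This subset must include $\ex(C)$, which proves the first claim.

We next show that every quasi-closed set $Q$ spanning $C$ satisfies
\begin{equation} \label{eq:pointed}
\cone\big((Q \cap V) \cup K\big) \cap W = \{0\}.
\end{equation}
Suppose that $u = \sum_j \alpha_j w_j$ is a nonzero vector of this cone.
Some linear form is positive on all of $X \cup K$, hence on $u$, so some $\alpha_j$ is positive.
Write an arbitrary $c \in V$ as in~\eqref{eq:decomposition} and let $\lambda = \min\{\beta_j/\alpha_j : \alpha_j>0\}$.
In
\[ c = o + \lambda u + \sum_j (\beta_j - \lambda\alpha_j)\, w_j , \]
all coefficients are nonnegative and that of some $w_j$ is zero.
So $c \in \phi(Q \setminus w_j) \subseteq Q$.
This gives $Q=C$, a contradiction.

As $C$ is essential, \eqref{eq:pointed} shows that the convex hull of the vectors of $K$ misses $W$.
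Hence some linear form $g$ vanishes on $W$ and is positive on $K$.
By~\eqref{eq:decomposition}, $g$ is also positive on $V \setminus W$.

Suppose that $V \cap W \neq \varnothing$.
By~\eqref{eq:pointed}, every quasi-closed set spanning $C$ lies in $Q_0 = C \setminus (V \cap W)$.
It remains to see that $Q_0$ is saturated.
Otherwise, some $c \in V \cap W$ is a nonnegative combination of $(Q_0 \setminus w_j) \cup K$.
Applying $g$ shows that the combination uses only $\ex(C) \setminus w_j$.
Then $c$ belongs to every quasi-closed set spanning $C$, which contradicts~\eqref{eq:pointed}.

Suppose finally that $V \cap W = \varnothing$.
Rescale the vectors of $V \cup K$ so that $g=1$ on them.
As coordinates, take $g$, then $d-k$ forms completing it to a basis of the forms vanishing on $W$, then forms $h_1,\dots,h_k$ dual to $w_1,\dots,w_k$.
This is a height model.
The form $g$ is found by linear programming and the others by linear algebra.
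\end{proof}

\subsection{The plane, or a kernel of one point} \label{subsec:one}

Let $C$ be essential.
If $k=1$, the quasi-closed sets spanning $C$ are the sets $Z \cup w_1$ with $Z$ a closed proper subset of $V$.
The edges of $\HQC(C)$ are then singletons, as noted in~\cite{MNV26}.

By Lemma~\ref{lem:model}, intersecting edges can thus only occur when $k \geq 2$ and $C$ has a height model.
By Lemma~\ref{lem:cover}, the positions then lie in an affine space of dimension at most
\begin{equation} \label{eq:dimension}
\min(d-k,\,t-1) \leq r-1 .
\end{equation}
Suppose that all positions coincide, which must be the case if $r \leq 1$.
An element $a \in V$ then covers every $c \in V$ with $h_1(c) \leq h_1(a)$.
So the saturated sets meet $V$ in initial segments for $h_1$.
They form a chain, and $\HQC(C)$ has a unique edge.
This proves item (1) of Theorem~\ref{thm:trichotomy}.

\subsection{Dimension three, or a kernel of two points} \label{subsec:two}

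We first realize two intersecting edges in a $(3,2)$-shelling.
A hypergraph of the same shape occurs in an abstract example in the appendix of~\cite{MNV26}.

\begin{example} \label{ex:non-disjoint}
Let $K = \{(1,0,0,0),(1,4,0,0)\}$ and let $X$ consist of
\begin{gather*}
x=(0,0,1,0), \quad y=(0,0,0,1), \\
a=(1,1,1,1), \quad b=(1,2,1,2), \quad c=(1,3,1,1).
\end{gather*}
These vectors define a $(3,2)$-shelling with $\ex(X)=xy$, and they form a height model of $X$.
The set $\{a\}$ reaches heights $2/3$ at position $2$ and $1/3$ at position $3$, so it covers no other element.
The same holds for $\{c\}$ by symmetry.
The set $\{a,c\}$ covers $b$ through the first height, and $\{b\}$ covers $a$ and $c$ through the second.
By Lemma~\ref{lem:cover}, the maximal quasi-closed sets spanning $X$ are $xya$ and $xyc$.
Thus $\HQC(X) = \{bc, ab\}$.
\end{example}

We now describe the recognition algorithm.
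Its first step works in every convex geometry in which $\phi$ is computable in polynomial time.

\begin{lemma} \label{lem:candidates}
Given an essential set $C$, we can find in polynomial time distinct edges $E_1,\dots,E_\mu$ of $\HQC(C)$ and a hitting set of size $\mu$ included in their union.
The edges of $\HQC(C)$ are disjoint if and only if the $E_i$ are disjoint and no quasi-closed set spanning $C$ meets all of them.
\end{lemma}

\begin{proof}
Compute greedily a minimal hitting set $T = \{e_1,\dots,e_\mu\}$.
For each $i$, find an edge $E_i$ missed by $T \setminus e_i$.
Then $E_i \cap T = \{e_i\}$, so the $E_i$ are distinct.
Any further edge meets $T$, and hence meets some $E_i$.
So $\HQC(C)$ has disjoint edges if and only if the $E_i$ are disjoint and there is no further edge.
A further edge exists exactly when some quasi-closed set spanning $C$ lies in none of the sets $C \setminus E_i$.
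\end{proof}

Assume now that $r=2$.
By Lemma~\ref{lem:model}, an essential set is spanned by at most $d+1$ elements, so all essential sets can be listed in polynomial time.
By Subsection~\ref{subsec:one} and~\eqref{eq:dimension}, we only need to treat those with a height model whose positions lie on a line and do not all coincide.
Fix such a set $C$.
Identify the distinct positions of $V \cup K$ with numbers $p_1<\dots<p_s$, and call the intervals $[p_i,p_{i+1}]$ \emph{gaps}.
By Lemma~\ref{lem:cover}, $p_1$ and $p_s$ are positions of kernel points.

For $Z \subseteq V$, let $f_j^Z$ be the least concave function on $[p_1,p_s]$ with $f_j^Z(z_v) \geq h_j(v)$ for all $v \in Z \cup K$.
Then $Z$ covers $c$ if and only if $h_j(c) \leq f_j^Z(z_c)$ for some $j$.
An edge \emph{straddles} the gap $[p_i,p_{i+1}]$ if it has an element of position at most $p_i$ and an element of position at least $p_{i+1}$.

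\begin{lemma} \label{lem:straddle}
In a family of pairwise disjoint edges of $\HQC(C)$, at most $2k$ straddle a given gap.
\end{lemma}

\begin{proof}
Consider the gap $[p_i,p_{i+1}]$.
For each $j$, the graph of $f_j^V$ over this gap is part of a segment joining two points $(z_u,h_j(u))$ and $(z_v,h_j(v))$ with $u,v \in V \cup K$.
Mark $u$ and $v$.
At most $2k$ elements are marked, so it suffices to show that each straddling edge contains one.

Suppose that a straddling edge $E$ does not, and let $Z = V \setminus E$.
Then $f_j^Z = f_j^V$ on the gap for every $j$.
Let $f_j$ be equal to $f_j^Z$ on $[p_1,p_{i+1}]$ and to $f_j^V$ on $[p_i,p_s]$.
It is concave, because the two pieces are concave and agree on an interval of positive length.
Let $Z'$ be obtained from $Z$ by adding the elements of $E$ of position at least $p_{i+1}$.
We have $f_j^{Z'} \leq f_j$.
Each $c \in V \setminus Z'$ has position at most $p_i$ and is not covered by $Z$, so it is not covered by $Z'$.
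By Lemma~\ref{lem:cover}, $Z' \cup \ex(C)$ is saturated.
Since $Z \subsetneq Z' \subsetneq V$, this contradicts the maximality of the quasi-closed set $C \setminus E$.
\end{proof}

\begin{proposition} \label{prop:sweep}
Given pairwise disjoint edges $E_1,\dots,E_\mu$ of $\HQC(C)$, we can decide in polynomial time, for fixed $d$, whether some quasi-closed set spanning $C$ meets all of them.
\end{proposition}

\begin{proof}
A \emph{$j$-line} is a line through two points $(z_u,h_j(u))$ and $(z_v,h_j(v))$, where $u,v \in V \cup K$ have distinct positions.
A \emph{profile} is a tuple $(f_1,\dots,f_k)$ of concave functions on $[p_1,p_s]$ such that $f_j$ follows a $j$-line on each gap.
An element $v \in V \cup K$ is \emph{low} if $h_j(v) \leq f_j(z_v)$ for all $j$, and \emph{high} if $h_j(v) > f_j(z_v)$ for all $j$.
The profile is \emph{admissible} if all kernel points are low and every element of $V$ is low or high.

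We claim that $Z \cup \ex(C)$ is saturated if and only if $Z$ is the set of low elements of $V$ in an admissible profile.
If the set is saturated, the profile $(f_1^Z,\dots,f_k^Z)$ has this property by Lemma~\ref{lem:cover}.
Conversely, an admissible profile with low elements $Z$ satisfies $f_j^Z \leq f_j$, so $Z$ covers no high element.

We thus look for an admissible profile with at least one high element, and with a low element in each $E_i$.
We sweep the gaps from left to right.
The \emph{state} at a gap records:
\begin{itemize}
\item the $k$ lines followed on this gap;
\item which of the $E_i$ straddling the gap have had a low element so far;
\item whether a high element has been seen.
\end{itemize}
By Lemma~\ref{lem:straddle}, there are at most $2^{2k+1}|V \cup K|^{2k}$ states per gap.

To pass a position $p$, we require that the old and new $j$-lines meet at $p$ and that the slope does not increase, for every $j$.
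We require that the kernel points at $p$ are low and that the other elements at $p$ are low or high.
We then update the record, and require that each $E_i$ whose last position is $p$ has had a low element.
At $p_1$ and $p_s$ we do the same using the only adjacent gap, with no condition on slopes.
We accept if a high element has been seen by the end.

The accepting sequences of states are exactly the desired profiles.
Their existence is a reachability question in a directed graph, which has polynomial size because $k \leq d$.
\end{proof}

Example~\ref{ex:non-disjoint}, Lemma~\ref{lem:candidates} and Proposition~\ref{prop:sweep} together prove item (2), which completes the proof of Theorem~\ref{thm:trichotomy}.

\section{Discussion} \label{sec:discussion}

We have shown that having disjoint edges is $\coNP$-complete to recognize.
We have also located, in terms of dimension and kernel size, where the property starts to fail and where it becomes hard to test.

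The hardness of recognition does not prevent one from using the result of~\cite{MNV26} on a convex geometry of unknown type.
If the edges $E_i$ of Lemma~\ref{lem:candidates} are disjoint, they certify that the hitting set found with them is minimum, whether or not further edges exist.
So, from any base of a convex geometry, one can compute in polynomial time either an optimum base or two intersecting edges of some quasi-closed hypergraph.

One case of optimization remains open.
It is polynomial for $(d,t)$-shellings with $r \leq 1$ and $\NP$-hard for $r \geq 3$, but we do not know its complexity for $r=2$, even for $(3,2)$-shellings.
The sweep of Proposition~\ref{prop:sweep} searches for a single quasi-closed set, whereas a hitting set must escape all of them at once.
It would also be interesting to know whether item (2) of Theorem~\ref{thm:trichotomy} still holds when only a base is given, or when $t=2$ and the dimension is part of the input.

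\end{document}
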